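\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage{thmtools, thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathrm{J}}

\title{A short proof of the energy inequality for $g$-rigid hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Erd\H{o}s distinct distances problem extends from pairs of points to hypergraphs, and from distance to any polynomial measurement $g$. Dewar, Frankl, Mansfield, Nixon, Passant and Warren bounded from below the number of $g$-distinct realisations of a $g$-rigid hypergraph in a point set, in terms of the energy of the set under $g$-isometries. Their proof uses Lie algebras, quotient manifolds, generic fibres and the Milnor--Thom theorem.

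We prove the same theorem, with an explicit constant, from linear algebra and the inverse function theorem. The idea is to distinguish congruence classes by the values of one explicit rational function, and to count these values as roots of a polynomial in one variable.
\end{abstract}

\section{Introduction}

In this paper we give a short, self-contained proof of the main theorem of Dewar, Frankl, Mansfield, Nixon, Passant and Warren \cite{DFMNPW}. That theorem grew out of a classical question.

\begin{problem}[Erd\H{o}s \cite{Erdos}]\label{prob:erdos}
Determine the least number of different distances that can occur among $n$ points of $\R^2$.
\end{problem}

The square grid has about $n/\sqrt{\log n}$ distances, and Guth and Katz \cite{GK} proved a lower bound of order $n/\log n$.

\subsection{Distinct distances and rigid graphs}

One can place the vertices of a fixed graph $G=(V,E)$ at points of a finite set $P\subset\R^2$, and ask how many different lists of edge lengths result. Problem \ref{prob:erdos} is the case of a single edge. Rudnev \cite{Rudnev} treated the triangle, and Iosevich and Passant \cite{IP} connected the general question with rigidity theory. The sharp lower bound, of order $|P|^{|V|-1}$, was established for all rigid graphs with at least three vertices in \cite[Corollary 1.8]{DFMNPW}. For arbitrary connected graphs, the weak pinned distance theorem \cite{OpenAI} now gives the same exponent up to an arbitrarily small loss; see \cite{BCLPPS}.

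\subsection{Energy bounds via $g$-rigidity}

The results of \cite{DFMNPW} are set in the $g$-rigidity model of Cruickshank, Mohammadi, Nixon and Tanigawa \cite{CMNT}. Let $g:(\R^d)^k\to\R$ be a non-constant\footnote{Constant $g$ is set aside as trivial in \cite{DFMNPW}, and it has to be excluded. The hypothesis on $P$ in Theorem \ref{thm:main} would be empty, and \eqref{eq:original} would fail for a triangle and a collinear set $P\subset\R^2$.} polynomial, symmetric or anti-symmetric in its $k$ arguments, and let $G=(V,E)$ be a $k$-uniform hypergraph. A \emph{realisation} of $G$ is a point $p\in(\R^d)^V$, and the \emph{$g$-measurement map} is
\[
f_{g,G}:(\R^d)^V\to\R^E,\qquad p\mapsto\Big(g\big(p(w_1),\dots,p(w_k)\big)\Big)_{\{w_1,\dots,w_k\}\in E}.
\]
For an affine map $A$ of $\R^d$, write $g\circ A$ for the polynomial $g(Ax_1,\dots,Ax_k)$. The invertible affine maps $\theta$ with $g\circ\theta=g$ form the \emph{$g$-isometry group} $\Gamma_g$, which acts on realisations vertex by vertex. We call $p$ and $q$ \emph{equivalent} if $f_{g,G}(p)=f_{g,G}(q)$, and \emph{congruent} if $q=\theta p$ for some $\theta\in\Gamma_g$. Informally, $G$ is $g$-rigid if the two notions agree near a generic realisation; see Definition \ref{def:rigid}. The \emph{energy set} of a finite set $P\subset\R^d$ is
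\[
\mathcal{E}_{V,\Gamma_g}(P):=\big\{(p,q)\in P^V\times P^V: p \text{ and } q \text{ are congruent}\big\}.
\]
We prove the main theorem of \cite{DFMNPW} in the following explicit form.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Suppose that the $k$-uniform hypergraph $G=(V,E)$ is $g$-rigid, that $|V|\ge d+1$, and that $0<\varepsilon\le1$. If every hypersurface of degree at most $\Delta_G\deg g$ misses at least $\varepsilon|P|$ points of the finite set $P\subset\R^d$, then
\[
\big(\varepsilon|P|\big)^{2|V|}\le(\deg g)^{d|V|}\,\big|f_{g,G}(P^V)\big|\,\big|\mathcal{E}_{V,\Gamma_g}(P)\big|.
\]
\end{restatable}

Here $\Delta_G$ is the maximum degree of $G$. With $\varepsilon=99/100$ the hypotheses are exactly those of \cite[Theorem 1.5]{DFMNPW}, and we obtain its conclusion
\begin{equation}\label{eq:original}
|P|^{2|V|}\ll\big|f_{g,G}(P^V)\big|\,\big|\mathcal{E}_{V,\Gamma_g}(P)\big|.
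\end{equation}

In the plane, point sets concentrated on a curve are handled by a companion result, \cite[Theorem 1.7]{DFMNPW}. It is not needed for Theorem \ref{thm:main}, but for completeness we also prove it, in a slightly stronger form.

\begin{theorem}\label{thm:curve}
Suppose that $d=k=2$ and that $G=(V,E)$ is a connected graph. Let $C\subset\R^2$ be an irreducible algebraic curve of degree at most $D$ such that $g$ is not constant on $C\times C$. Then every non-empty finite set $P\subset C$ satisfies
\[
\big|f_{g,G}(P^V)\big|\ge\left(\frac{|P|}{D\deg g}-1\right)^{|V|-1}.
\]
\end{theorem}

\subsection{The proof and its relation to earlier work}

We keep the outline of \cite{DFMNPW}. Many realisations in $P$ are non-degenerate, the non-degenerate realisations with given measurements fall into boundedly many congruence classes, and the Cauchy--Schwarz inequality then gives the theorem. Nearly all of the difficulty is in the second step.

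Earlier treatments of that step are topological. For Euclidean distance, Iosevich and Passant \cite{IP}, following Chatzikonstantinou, Iosevich, Mkrtchyan and Pakianathan \cite{CIMP}, count connected components of the fibres of the measurement map. For general $g$, the only proof we know is that of \cite[Proposition 2.8]{DFMNPW}. It relates local rigidity to infinitesimal rigidity through the Lie algebra of $\Gamma_g$, shows that every point of a generic fibre is regular and affinely spanning, and counts the components of such a fibre by the Milnor--Thom theorem. To reach the other fibres, it shows that $\Gamma_g$ acts properly, forms the quotient manifold, and applies a limiting argument to each minimally rigid spanning subgraph.

We replace all of this by two short lemmas and one use of the inverse function theorem. Lemma \ref{lem:invariant} writes down a rational function $s$ that distinguishes given congruence classes. Lemma \ref{lem:relation} finds a polynomial equation for $s$ by counting monomials. If there were too many classes, this equation would have more roots than its degree. All fibres are treated alike, redundant edges need no separate case, and we use nothing about $\Gamma_g$ beyond its definition.

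The ingredients have precedents. Lemma \ref{lem:relation} is a form of Perron's theorem on algebraic dependence \cite{Perron}. Wooley \cite{Wooley} counted the non-singular solutions of a square polynomial system by combining such a relation with a perturbation of the system; see also the exposition of Bafna, Sudan, Velusamy and Xiang \cite{BSVX}. We adapt his method from isolated solutions to orbits. Lemma \ref{lem:invariant} is a moving frame construction, of the kind used for the Euclidean group in \cite[Section 2.1]{IP}, and is an explicit instance of the separation of orbits by rational invariants due to Rosenlicht \cite{Rosenlicht}. Writing $g$ itself in the moving frame is what makes it work for every $\Gamma_g$. Finally, Lemma \ref{lem:many} is the Schwartz--Zippel argument \cite{Schwartz,Zippel}, and takes the place of \cite[Lemmas 2.6 and 2.7]{DFMNPW}.

\subsection{Layout of paper}

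Section \ref{sec:counting} defines $g$-rigidity, deduces Theorem \ref{thm:main} from a bound on congruence classes (Proposition \ref{prop:classes}), and proves Theorem \ref{thm:curve}. Section \ref{sec:classes} proves the proposition. Section \ref{sec:remarks} notes that the hypothesis on hypersurfaces can be weakened.

\subsection{Notation and terminology}

A hyperedge may repeat a vertex, and its vertices are entered into $g$ according to a fixed order on $V$. A \emph{hypersurface of degree at most $m$} is the zero set in $\R^d$ of a non-constant real polynomial of degree at most $m$. The Jacobian matrix of a map $f$ is $\J f$. We write $X\ll Y$ if $X\le cY$ for a constant $c$ independent of $P$. From now on we abbreviate
\[
f:=f_{g,G},\qquad N:=d|V|,
\]
and identify $(\R^d)^V$ with $\R^N$.

\section{Counting realisations under algebraic constraints}\label{sec:counting}

\subsection{$g$-rigidity preliminaries}

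A realisation is \emph{generic} if its coordinates are algebraically independent over the field generated by the coefficients of $f$. This field is countable, so the generic realisations are dense in $\R^N$. We use the same definition of rigidity as \cite[Definitions 2.1 and 2.5]{DFMNPW}.

\begin{definition}\label{def:rigid}
The hypergraph $G$ is \emph{$g$-rigid} if each generic realisation $p$ has a neighbourhood in which every realisation equivalent to $p$ is congruent to $p$.
\end{definition}

If $G$ is $g$-rigid and $|V|\ge d+1$, then $f$ is not constant,\footnote{Otherwise a generic $p$ is congruent to $\lambda p$ for all $\lambda$ near $1$. As $p$ affinely spans $\R^d$, the isometry must be $x\mapsto\lambda x$. So $g(\lambda x_1,\dots,\lambda x_k)=g(x_1,\dots,x_k)$ for $\lambda$ near $1$, and hence for all $\lambda$. Taking $\lambda=0$ shows that $g$ is constant.} and in particular $\Delta_G\ge1$.

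\subsection{Proof of Theorem \ref{thm:main}}

We first recall the statement.

\mainthm*

Let $r$ be the maximum rank of $\J f$ on $\R^N$, and fix an $r\times r$ minor $\mu$ of $\J f$ that is not the zero polynomial. Fix also distinct vertices $v_0,\dots,v_d$, and set
\[
\delta(p):=\det\begin{pmatrix}p(v_0)&\cdots&p(v_d)\\1&\cdots&1\end{pmatrix},
\qquad
U:=\big\{p\in\R^N:\mu(p)\,\delta(p)\neq0\big\}.
\]

\begin{lemma}\label{lem:many}
Under the hypotheses of Theorem \ref{thm:main}, we have $|P^V\cap U|\ge(\varepsilon|P|)^{|V|}$.
\end{lemma}

\begin{proof}
For each vertex $v$, the $d$ variables $p(v)$ occur in at most $\Delta_G$ rows of $\J f$, and every entry of $\J f$ has degree at most $\deg g-1$. The degree of $\delta$ in these variables is at most $1$. So the degree in $p(v)$ of the non-zero polynomial $\mu\delta$ is at most
\[
\Delta_G(\deg g-1)+1\le\Delta_G\deg g.
\]
Substitute points of $P$ into $\mu\delta$ one vertex at a time, keeping the polynomial non-zero. When we reach $v$, expand the current polynomial in the variables of the later vertices. Some coefficient is a non-zero polynomial in $p(v)$ of degree at most $\Delta_G\deg g$. It is non-zero at $\varepsilon|P|$ or more points of $P$, and any of these may be chosen as $p(v)$.
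\end{proof}

The next proposition, proved in Section \ref{sec:classes}, is the heart of the argument.

\begin{restatable}{prop}{classes}\label{prop:classes}
If $G$ is $g$-rigid and $|V|\ge d+1$, then any set of pairwise equivalent realisations in $U$ meets at most $(\deg g)^N$ congruence classes.
\end{restatable}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Partition $P^V\cap U$ by congruence, and let $n_1,\dots,n_K$ be the sizes of the parts. Proposition \ref{prop:classes} gives $K\le(\deg g)^N|f(P^V)|$. By Lemma \ref{lem:many} and the Cauchy--Schwarz inequality,
\[
(\varepsilon|P|)^{2|V|}\le\Big(\sum_{i=1}^K n_i\Big)^2\le K\sum_{i=1}^K n_i^2\le(\deg g)^N\,\big|f(P^V)\big|\,\big|\mathcal{E}_{V,\Gamma_g}(P)\big|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}

This is the spanning tree argument of \cite{DFMNPW}, without its partition of $P$. Put $B:=D\deg g$. By B\'ezout's theorem, a polynomial of degree at most $\deg g$ either vanishes on all of $C$ or has at most $B$ zeros on $C$.

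\begin{proof}[Proof of Theorem \ref{thm:curve}]
We may assume $|P|>B$, since otherwise the claimed bound is at most $1$. As $g$ is (anti-)symmetric and not constant on $C\times C$, there are $a,a'\in C$ such that $x\mapsto g(a,x)-g(a',x)$ does not vanish on all of $C$. Deleting its zeros from $P$ leaves a set $Q$ with $|Q|\ge|P|-B$. For $x\in Q$, the functions $g(\cdot,x)$ and $g(x,\cdot)$ are not constant on $C$, so they take each value at most $B$ times on $C$.

Root a spanning tree of $G$, and consider the $|Q|^{|V|-1}$ realisations in $Q^V$ that send the root to one fixed point. Given the value of $f$ and the position of its parent, each other vertex has at most $B$ possible positions. Hence $f$ takes at least $(|Q|/B)^{|V|-1}$ values.
\end{proof}

\section{Proof of Proposition \ref{prop:classes}}\label{sec:classes}

It remains to establish the following.

\classes*

We begin by distinguishing congruence classes with a single function.

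\begin{lemma}\label{lem:invariant}
Let $p_0,\dots,p_M\in U$ be pairwise non-congruent. Then there is a polynomial $a$ such that $s:=a/\delta$ takes equal values at congruent points of $U$, and distinct values at $p_0,\dots,p_M$.
\end{lemma}

\begin{proof}
For $p\in U$, define the affine map
\[
A_p:\R^d\to\R^d,\qquad x\mapsto p(v_0)+\sum_{i=1}^d x_i\big(p(v_i)-p(v_0)\big).
\]
Its linear part has determinant $\pm\delta(p)\ne0$. Identifying a polynomial with its list of coefficients, set
\[
\sigma(p):=\big(A_p^{-1}p,\ g\circ A_p\big).
\]
By Cramer's rule, each coordinate of $\sigma$ can be written as a polynomial in $p$ divided by $\delta(p)$.

Let $p,q\in U$. If $q=\theta p$ with $\theta\in\Gamma_g$, then $A_q=\theta A_p$, and so $\sigma(q)=\sigma(p)$. Conversely, if $\sigma(q)=\sigma(p)$, then $\theta:=A_qA_p^{-1}$ satisfies $\theta p=q$ and $g\circ\theta=g$, so $p$ and $q$ are congruent. The vectors $\sigma(p_0),\dots,\sigma(p_M)$ are therefore distinct. Choose a linear functional $\ell$ taking distinct values on them, and put $s:=\ell\circ\sigma$.
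\end{proof}

Next we find an equation for $s$. Its degree in $s$ does not depend on how complicated $s$ is.

\begin{lemma}\label{lem:relation}
Let $u_1,\dots,u_N$ be polynomials on $\R^N$ of degree at most $m$, where $m\ge1$, and let $s=a/b$ be a quotient of polynomials on $\R^N$. Then there is a non-zero polynomial $R(X_1,\dots,X_N,Z)$, of degree at most $m^N$ in $Z$, such that $R(u_1,\dots,u_N,s)=0$ wherever $b\neq0$.
\end{lemma}

\begin{proof}
Put $M:=m^N$ and $c:=M\max\{\deg a,\deg b\}$. For an integer $L\to\infty$, the list of polynomials
\[
u_1^{\alpha_1}\cdots u_N^{\alpha_N}\,a^j\,b^{M-j}\qquad(\alpha_1+\dots+\alpha_N\le L,\quad 0\le j\le M)
\]
has $(M+1)\binom{L+N}{N}\sim(M+1)L^N/N!$ entries. They all lie in the space of polynomials of degree at most $mL+c$, whose dimension is $\binom{mL+c+N}{N}\sim ML^N/N!$. So for large $L$ the entries satisfy a non-trivial linear relation. Dividing it by $b^M$ gives $R$.
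\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classes}]
Let $F:\R^N\to\R^r$ list the components of $f$ that index the rows of the minor $\mu$. Let $\pi:\R^N\to\R^{N-r}$ list the coordinates that do not index its columns (an empty list if $r=N$). The map $(F,\pi):\R^N\to\R^N$ has Jacobian determinant $\pm\mu$, and its components have degree at most $\deg g$.

Put $M:=(\deg g)^N$, and suppose for a contradiction that $p_0,\dots,p_M\in U$ are equivalent but pairwise non-congruent. Take $s$ from Lemma \ref{lem:invariant}. By Lemma \ref{lem:relation}, there is a non-zero polynomial $R$, of degree at most $M$ in its last variable, with
\begin{equation}\label{eq:relation}
R\big(F(p),\pi(p),s(p)\big)=0\qquad\text{for all }p\in U.
\end{equation}
Let $t_0$ be the common value of the $F(p_i)$. By the inverse function theorem, $(F,\pi)$ maps an open neighbourhood $U_i\subset U$ of $p_i$ diffeomorphically onto a product of open balls $T\times Y_i$. We may take the same ball $T$, centred at $t_0$, for every $i$. We use $(t,y)\in T\times Y_i$ as coordinates on $U_i$.

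\begin{claim}\label{claim:local}
On each $U_i$, the function $s$ depends only on $t$.
\end{claim}

\begin{proof}
In these coordinates $f=(t,\tilde f(t,y))$, where $\tilde f$ lists the components of $f$ outside $F$. The Jacobian matrix
\[
\begin{pmatrix}I_r&0\\ \partial\tilde f/\partial t&\partial\tilde f/\partial y\end{pmatrix}
\]
has rank at most $r$, so $\partial\tilde f/\partial y=0$. Thus all realisations in a slice $\{t\}\times Y_i$ are equivalent. If $p\in U_i$ is generic, then by $g$-rigidity all nearby points of its slice are congruent to $p$, and so $\partial s/\partial y=0$ at $p$. Generic points are dense and $s$ is smooth on $U$, so $\partial s/\partial y=0$ throughout $U_i$.
\end{proof}

By Claim \ref{claim:local}, we have $s=\phi_i(t)$ on $U_i$ for a continuous function $\phi_i:T\to\R$. The numbers $\phi_i(t_0)=s(p_i)$ are distinct. After shrinking $T$, the numbers $\phi_0(t),\dots,\phi_M(t)$ are therefore distinct for every $t\in T$.

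Fix $t\in T$. For each $i$, equation \eqref{eq:relation} shows that the polynomial $y\mapsto R(t,y,\phi_i(t))$ vanishes on the open ball $Y_i$, and hence on all of $\R^{N-r}$. So for every $y\in\R^{N-r}$, the polynomial $Z\mapsto R(t,y,Z)$ has the $M+1$ distinct roots $\phi_0(t),\dots,\phi_M(t)$. Its degree is at most $M$, so it is zero. Thus $R$ vanishes on the non-empty open set $T\times\R^{N-r}\times\R$, contradicting $R\ne0$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

The hypothesis on $P$ enters only through Lemma \ref{lem:many}, where the factors $\mu$ and $\delta$ can be kept non-zero separately. Suppose only that each hypersurface of degree at most $\max\{1,\Delta_G(\deg g-1)\}$ contains at most $|P|/100$ points of $P$. Each factor then excludes at most $|P|/100$ positions for each vertex, so the inequality of Theorem \ref{thm:main} holds with $\varepsilon=98/100$. This smaller degree is the one that appears in the applications to $\ell_p$ distances, dot products and symmetric tensors in \cite[Corollaries 1.10, 1.14 and 1.19]{DFMNPW}.

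\end{document}
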